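\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bN{\mathbb N}
\def\bR{\mathbb R}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}

\begin{document}

\title{\bf On the Inclusion Table for Translation Invariant\\ Reproducing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the table of Zhang and Zhao, which compares the reproducing
kernel Hilbert spaces of six translation invariant kernels. Twenty of its thirty
off-diagonal entries follow from two polynomial weights and a three-part lemma on one
integral. The other ten follow from a four-point identity. That identity also exposes an
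error in the printed table: four entries involving the ANOVA kernel need correction.
Every entry is determined for all dimensions and parameters. We end with a comparison of
two inverse multiquadrics that avoids Bessel functions, and with bounds on the embedding
constants.
\end{abstract}

\section{Introduction}

A reproducing kernel Hilbert space (RKHS) is a Hilbert space of functions in which
convergence in norm forces convergence at each point. Such a space is determined by its
kernel \cite{Aronszajn}. To choose a kernel for learning or for scattered data
approximation \cite{Wendland} is therefore to choose a class of functions, and one would
like to know when a change of kernel enlarges the class.

Zhang and Zhao \cite[Theorem 3.7]{ZZ} answered this question, in the form of a table, for
the B-spline, Gaussian, $\ell^1$-norm exponential, $\ell^2$-norm exponential, inverse
multiquadric and ANOVA kernels on $\bR^d$. They first reduce inclusion to a comparison of
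Fourier densities, using Aronszajn's domination theorem, Bochner's theorem and
Radon--Nikodym derivatives. They then compare the kernels pair by pair in thirteen steps.
We know of no other proof of the whole table, although parts of it appear elsewhere.
Gaussian spaces and the spaces of Gaussian mixtures are studied in \cite{SHS,SHST}. It is
observed in \cite{CKPY} that the space of an integrable inverse multiquadric lies in every
$L^2$-Sobolev space. A function that lies in the additive Gaussian space but not in the
Gaussian space is exhibited in \cite[Example 1]{CZ}.

Our purpose is to prove the table in three short steps, with fewer tools. There are three
savings. First, the reduction to densities needs only the injectivity of the Fourier
transform. Second, we estimate each density once, instead of estimating a quotient for
each pair. For the inverse multiquadric, which occupies five of the steps in \cite{ZZ},
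the only upper bound required comes from $e^{-s}\le k!\,s^{-k}$. Third, the ANOVA kernel
needs no estimate at all.

We keep from \cite{ZZ} the idea of comparing densities, the choice of test points, and the
truncation used in Lemma \ref{mixture}(1). The four-point identity for additive kernels
appears in \cite[Section 2.2]{DGR}. Decay at infinity is used in \cite{Karvonen} to exclude
polynomials from an RKHS, and we use it in the same way to exclude additive functions.

The table cannot be proved exactly as printed, because four of its ANOVA entries are false
in some dimensions: one for $d\ge2$ and three for $d=1$. We correct these four, prove all
the others in their full range, and supply the case $d=1$ where it was left out. Numbering
and corrections refer to the arXiv version of \cite{ZZ}.

Section 2 contains the reduction to densities, and Section 3 the table and its proof.
Section 4, which the table does not depend on, recovers the results that accompany it in
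\cite{ZZ}.

\section{A Characterization}

The RKHS of a kernel $K$ is the unique Hilbert space $\cH_K$ of functions that contains
each $K(x,\cdot)$ and satisfies $f(x)=(f,K(x,\cdot))_{\cH_K}$. The functions $K(x,\cdot)$
span a dense subspace of it \cite{Aronszajn}. For $w\in L^1(\bR^d)$ put
$$
\cF w(x):=\int_{\bR^d}e^{-i(x,\xi)}w(\xi)\,d\xi .
$$
The map $\cF$ is injective, and $\cF w$ vanishes at infinity by the Riemann--Lebesgue
lemma. We call a nonnegative $u\in L^1(\bR^d)$ the {\it density} of the kernel
$$
K_u(x,y):=\int_{\bR^d}e^{i(x-y,\xi)}u(\xi)\,d\xi,\qquad x,y\in\bR^d .
$$
We write $u\lesssim v$ if $u\le Cv$ almost everywhere for some constant $C$, and
$u\asymp v$ if $u\lesssim v\lesssim u$. Constants may depend on $d$ and on the parameters
of the kernels.

The first assertion below is classical; compare \cite{KW} and
\cite[Theorem 10.12]{Wendland}. The second is \cite[Corollary 3.2]{ZZ}. We derive it by
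the standard argument that multipliers of $L^2:=L^2(\bR^d)$ are bounded.

\begin{prop}\label{criterion}
Let $u,v$ be densities. Then $\cH_{K_u}=\cF(\sqrt u\,L^2)$, so every function in
$\cH_{K_u}$ vanishes at infinity. Moreover, $\cH_{K_u}\subseteq\cH_{K_v}$ if and only if
$u\lesssim v$.
\end{prop}
\begin{proof}
The map $h\mapsto\cF(\sqrt u\,h)$ is injective on $L^2(\{u>0\})$ and so transfers the
inner product to its range. For $h_x:=e^{i(x,\cdot)}\sqrt u$ we have
$\cF(\sqrt u\,h_x)=K_u(x,\cdot)$ and $(h,h_x)_{L^2}=\cF(\sqrt u\,h)(x)$. The range is
therefore $\cH_{K_u}$.

As $\cF$ is injective, $\cH_{K_u}\subseteq\cH_{K_v}$ means
$\sqrt u\,L^2\subseteq\sqrt v\,L^2$. This holds if $u\lesssim v$. Otherwise each set
$S_n:=\{u>16^nv\}$ has positive measure. Choose $h_n\ge0$ vanishing off $S_n$ with
$\|h_n\|_{L^2}=2^{-n}$, and let $h:=\sum_nh_n\in L^2$. If $\sqrt u\,h=\sqrt v\,k$, then
$|k|\ge4^nh_n$ on $S_n$. Hence $\|k\|_{L^2}\ge2^n$ for every $n$, and $k\notin L^2$.
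\end{proof}

\section{Translation Invariant Kernels}

Let $p\in2\bN$ and $\gamma,\sigma_1,\sigma_2,\beta,\tau>0$. Denote the Euclidean norm by
$\|\cdot\|$ and the standard basis of $\bR^d$ by $e_1,\dots,e_d$. Here are the six kernels.
The first four densities are classical Fourier transforms; for the fourth, the Poisson
kernel, see \cite[p.~61]{Stein}.

\begin{itemize}
\item[--] The B-spline kernel $B_p(x,y):=\prod_jN_p(x_j-y_j)$, where $N_p$ is the $p$-fold
convolution of the indicator function of $[-\frac12,\frac12]$, has density
$$
b(\xi):=(2\pi)^{-d}\prod_{j=1}^d\Bigl(\frac{\sin(\xi_j/2)}{\xi_j/2}\Bigr)^p .
$$

\item[--] The Gaussian kernel $G_\gamma(x,y):=\exp(-\|x-y\|^2/\gamma)$ has density
$$
g_\gamma(\xi):=\Bigl(\frac{\gamma}{4\pi}\Bigr)^{d/2}e^{-\gamma\|\xi\|^2/4}.
$$

\item[--] The $\ell^1$-norm exponential kernel
$E_{\sigma_1}(x,y):=\exp(-\sum_j|x_j-y_j|/\sigma_1)$ has density
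$$
\varphi(\xi):=\prod_{j=1}^d\frac{\sigma_1}{\pi(1+\sigma_1^2\xi_j^2)} .
$$

\item[--] The $\ell^2$-norm exponential kernel
$\cE_{\sigma_2}(x,y):=\exp(-\|x-y\|/\sigma_2)$ has density
$$
\psi(\xi):=\frac{\Gamma(\frac{d+1}2)\,\sigma_2^d}{\pi^{(d+1)/2}}\,
(1+\sigma_2^2\|\xi\|^2)^{-(d+1)/2}.
$$

\item[--] The inverse multiquadric $M_\beta(x,y):=(1+\|x-y\|^2)^{-\beta}$ equals
$\Gamma(\beta)^{-1}\int_0^\infty G_{1/t}(x,y)\,t^{\beta-1}e^{-t}dt$. Each $g_{1/t}$ has
integral one, so by Fubini's theorem $M_\beta$ has density
\begin{equation}\label{m}
m_\beta(\xi):=c_\beta\int_0^\infty e^{-\|\xi\|^2/(4t)}\,t^{\beta-\frac d2-1}e^{-t}\,dt,
\qquad c_\beta:=\frac{(4\pi)^{-d/2}}{\Gamma(\beta)} .
\end{equation}

\item[--] The ANOVA kernel is $A_\tau(x,y):=\sum_{j=1}^d\exp(-|x_j-y_j|^2/\tau)$.
\end{itemize}

Clearly
\begin{equation}\label{gauss}
g_\gamma\lesssim g_\tau\quad\mbox{if and only if}\quad\gamma\ge\tau .
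\end{equation}
We measure $b,\varphi,\psi$ by the weights $R(\xi):=1+\|\xi\|$ and
$P(\xi):=\prod_j(1+|\xi_j|)$. The formulas above give
\begin{equation}\label{weights}
R\le P\le R^d,\qquad b\lesssim P^{-p},\qquad\varphi\asymp P^{-2},\qquad
\psi\asymp R^{-d-1}.
\end{equation}
The next lemma contains all that we need to know about $m_\beta$.

\begin{lemma}\label{mixture}
Let $\beta>0$.
\begin{enumerate}[(1)]
\item For every $\gamma>0$, $g_\gamma\lesssim m_\beta$.
\item For every integer $k\ge0$ with $k>\frac d2-\beta$, the function
$\|\xi\|^{2k}m_\beta(\xi)$ is bounded on $\bR^d\setminus\{0\}$.
\item If $\beta\le\frac d2$, then $m_\beta(\xi)\to\infty$ as $\xi\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), keep only the range $t\ge1/\gamma$ in (\ref{m}), where
$e^{-\|\xi\|^2/(4t)}\ge e^{-\gamma\|\xi\|^2/4}$. For (2), the inequality
$\|\xi\|^{2k}e^{-\|\xi\|^2/(4t)}\le k!\,(4t)^k$ gives the bound
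$c_\beta\,k!\,4^k\,\Gamma(\beta-\frac d2+k)$. For (3), monotone convergence gives the limit
$c_\beta\int_0^\infty t^{\beta-\frac d2-1}e^{-t}dt=\infty$.
\end{proof}

By (2) and dominated convergence, $m_\beta$ is finite and continuous away from the origin,
as are the other four densities. A relation $u\lesssim v$ between two of them therefore
holds at every $\xi\ne0$.

\begin{theorem}\label{main}
Let $d\in\bN$, $p\in2\bN$ and $\gamma,\sigma_1,\sigma_2,\beta,\tau>0$. The table below
shows whether the space of a row is contained in the space of a column. Where a condition
is displayed, it is necessary and sufficient for inclusion.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|c|c|c|}\hline
&\cH_{B_p}&\cH_{G_\gamma}&\cH_{E_{\sigma_1}}&\cH_{\cE_{\sigma_2}}&\cH_{M_\beta}
&\cH_{A_\tau}\\\hline
\cH_{B_p}&=&\nsubseteq&\subseteq&p\ge d+1&\nsubseteq&\nsubseteq\\\hline
\cH_{G_\gamma}&\nsubseteq&=&\subseteq&\subseteq&\subseteq&d=1,\ \gamma\ge\tau\\\hline
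\cH_{E_{\sigma_1}}&\nsubseteq&\nsubseteq&=&d=1&\nsubseteq&\nsubseteq\\\hline
\cH_{\cE_{\sigma_2}}&\nsubseteq&\nsubseteq&d=1&=&\nsubseteq&\nsubseteq\\\hline
\cH_{M_\beta}&\nsubseteq&\nsubseteq&\beta>\frac d2&\beta>\frac d2&=&\nsubseteq\\\hline
\cH_{A_\tau}&\nsubseteq&d=1,\ \tau\ge\gamma&d=1&d=1&d=1&=\\\hline
\end{array}
$$
\end{theorem}

The proof has three steps. In the first two, Proposition \ref{criterion} lets us read
$\subseteq$ as $\lesssim$ between densities.

\begin{enumerate}[(i)]
\item The inclusions listed among the first five spaces hold.

\begin{proof}
By (\ref{weights}), $b\lesssim\min(P^{-2},R^{-p})$. Thus $b\lesssim\varphi$, and
$b\lesssim\psi$ if $p\ge d+1$. Also by (\ref{weights}),
$R^{-2d}\lesssim\min(\varphi,\psi)$. So both $\varphi$ and $\psi$ dominate $g_\gamma$, and
both dominate $m_\beta$ when $\beta>\frac d2$, by Lemma \ref{mixture}(2) with $k=0$ and
$k=d$. Lemma \ref{mixture}(1) gives $g_\gamma\lesssim m_\beta$. If $d=1$, then $P=R$ and
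$\varphi\asymp\psi$.
\end{proof}

\item There are no other inclusions among the first five spaces.

\begin{proof}
Let $\xi=n\pi e_1$ with $n$ odd and $n\to\infty$. Along this sequence
\begin{equation}\label{axis}
b\asymp n^{-p},\qquad\varphi\asymp n^{-2},\qquad\psi\asymp n^{-d-1},\qquad
m_\beta=O(n^{-k})\ \mbox{ for every }k,
\end{equation}
the last by Lemma \ref{mixture}(2). We go through the columns.

{\it Column $B_p$.} At $2\pi e_1$ the density $b$ vanishes and the other four do not.

{\it Columns $M_\beta$ and $G_\gamma$.} By (\ref{axis}), none of $b,\varphi,\psi$ is
dominated by $m_\beta$, hence none by $g_\gamma$. If $m_\beta\lesssim g_\gamma$, then
Lemma \ref{mixture}(1) gives $g_{\gamma/2}\lesssim g_\gamma$, contrary to (\ref{gauss}).

{\it Columns $E_{\sigma_1}$ and $\cE_{\sigma_2}$.} As $\varphi$ and $\psi$ are bounded,
Lemma \ref{mixture}(3) excludes $m_\beta$ for $\beta\le\frac d2$. By (\ref{axis}),
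$b\lesssim\psi$ forces $p\ge d+1$, and $\varphi\lesssim\psi$ forces $d=1$. At
$\xi=(n,\dots,n)$ we have $\psi/\varphi\asymp n^{d-1}$, so $\psi\lesssim\varphi$ also
forces $d=1$.
\end{proof}

\item The last row and the last column are as stated. In fact, for $d\ge2$ the space
$\cH_{A_\tau}$ meets each of the other five only in $0$.

\begin{proof}
If $d=1$, then $A_\tau=G_\tau$, and (i), (ii) and (\ref{gauss}) apply. Let $d\ge2$. The
identity
\begin{equation}\label{four}
f(x)=f(x+se_1)+f(x+se_2)-f(x+se_1+se_2),\qquad x\in\bR^d,\ s\in\bR,
\end{equation}
holds for every function of a single coordinate. It is preserved by linear combinations
and pointwise limits, so it holds for all $f\in\cH_{A_\tau}$. If $f$ also lies in one of
the other five spaces, then $f$ vanishes at infinity by Proposition \ref{criterion}, and
letting $s\to\infty$ gives $f=0$. Since all six spaces are nonzero, inclusion fails in
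both directions.
\end{proof}
\end{enumerate}

This proves Theorem \ref{main}. We add a word on the four corrected entries. In \cite{ZZ}
it is asserted that $\cH_{G_\gamma}\subseteq\cH_{A_\tau}$ whenever $\gamma\ge\tau$. For
$d\ge2$ the function $G_\gamma(0,\cdot)$ is a counterexample, since (\ref{four}) at $x=0$
would read $(1-e^{-s^2/\gamma})^2=0$. The source of the error is formula (3.17) of
\cite{ZZ}, which assigns to $A_\tau$ a density that is not integrable when $d\ge2$. The
spectral measure of $A_\tau$ is actually carried by the coordinate axes. The other three
entries state that $\cH_{A_\tau}$ is not contained in $\cH_{E_{\sigma_1}}$,
$\cH_{\cE_{\sigma_2}}$ or $\cH_{M_\beta}$. They only lack the hypothesis $d\ge2$.

\section{Inverse Multiquadrics and Embedding Constants}

Two inverse multiquadrics are compared in \cite[Theorem 3.6]{ZZ} by means of estimates for
modified Bessel functions, with a separate logarithmic estimate at the exponent
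$\frac d2$. It is enough to split the integral (\ref{m}) at one point.

\begin{theorem}
Let $0<\alpha<\beta$. Then $\cH_{M_\beta}\nsubseteq\cH_{M_\alpha}$, and
$\cH_{M_\alpha}\subseteq\cH_{M_\beta}$ if and only if $\alpha>\frac d2$.
\end{theorem}
\begin{proof}
Put $I_\beta:=m_\beta/c_\beta$. Splitting (\ref{m}) at $t=T>0$ gives
\begin{align}
I_\alpha(\xi)&\le T^{\alpha-\beta}I_\beta(\xi)+e^{-(\|\xi\|^2-1)/(4T)}I_\alpha(e_1),
&&\|\xi\|\ge1,\label{large}\\
I_\beta(\xi)&\le T^{\beta-\alpha}I_\alpha(\xi)
+\int_T^\infty t^{\beta-\frac d2-1}e^{-t}dt,&&\xi\ne0.\label{small}
\end{align}
By Lemma \ref{mixture}(1) with $\gamma=1/(2T)$, the last term of (\ref{large}) is
$o(I_\beta)$ at infinity. As $T$ may be arbitrarily large, $I_\alpha/I_\beta\to0$ at
infinity, and so $m_\beta\lesssim m_\alpha$ fails.

If $\alpha>\frac d2$, then $I_\alpha$ is bounded by Lemma \ref{mixture}(2), while
$I_\beta$ is bounded away from zero on bounded sets. With the limit just found, this gives
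$m_\alpha\lesssim m_\beta$. If $\alpha\le\frac d2$, the last term of (\ref{small}) is
$o(I_\alpha)$ at the origin by Lemma \ref{mixture}(3). As $T$ may be arbitrarily small,
$I_\beta/I_\alpha\to0$ there, and $m_\alpha\lesssim m_\beta$ fails. Now apply
Proposition \ref{criterion}.
\end{proof}

When $\cH_K\subseteq\cH_G$, let $\lambda(K,G)$ be the squared norm of the embedding. Under
the isometries in the proof of Proposition \ref{criterion}, the embedding is
multiplication by $\sqrt{u/v}$. Hence $\lambda(K_u,K_v)$ is the essential supremum of
$u/v$ on $\{v>0\}$.

In the course of proving their table, Zhang and Zhao bound four of these constants. They
also show, through Schoenberg's representation, that two are unbounded in $d$. For
completeness we repeat their four computations, with a smaller constant in the first bound
and a corrected power of $\pi$ in the last. We obtain the unboundedness by evaluating at
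one point.

\begin{prop}
With $p\ge d+1$ in the second bound, we have
\begin{align*}
\lambda(B_p,E_{\sigma_1})&\le\frac{b(0)}{\varphi(0)}\,(1+4\sigma_1^2)^d,&
\lambda(B_p,\cE_{\sigma_2})&\le\frac{b(0)}{\psi(0)}\,2^p(1+d\sigma_2^2)^{\frac{d+1}2},\\
\lambda(G_\gamma,E_{\sigma_1})&\le\frac{g_\gamma(0)}{\varphi(0)}
\max\Bigl(1,\frac{4\sigma_1^2}\gamma\Bigr)^d,&
\lambda(G_\gamma,\cE_{\sigma_2})&\le\frac{g_\gamma(0)}{\psi(0)}
\max\Bigl(1,\frac{(2d+2)\sigma_2^2}\gamma\Bigr)^{\frac{d+1}2}.
\end{align*}
Moreover, $\lambda(G_\gamma,\cE_{\sigma_2})$ and $\lambda(G_\gamma,M_\beta)$ tend to
infinity as $d\to\infty$.
\end{prop}
\begin{proof}
The first bound follows from $\min(1,4/t^2)(1+\sigma_1^2t^2)\le1+4\sigma_1^2$. For the
second, put $r:=\max(1,|\xi_1|,\dots,|\xi_d|)$ and note that $b(\xi)\le b(0)(2/r)^p$ and
$1+\sigma_2^2\|\xi\|^2\le(1+d\sigma_2^2)r^2$. The other two follow from
$1+cs\le\max(1,c)\,e^s$ for $s\ge0$, applied with $s=\gamma\xi_j^2/4$ and with
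$s=\gamma\|\xi\|^2/(2d+2)$.

Both $v=m_\beta$ and $v=\psi$ have the form $\int_0^\infty g_{1/t}\,\rho(t)\,dt$, with a
probability density $\rho$ independent of $d$. For $m_\beta$ this is (\ref{m}). For $\psi$
take $\rho(t)=(2\sigma_2\sqrt\pi)^{-1}t^{-3/2}e^{-1/(4\sigma_2^2t)}$; the substitution
$t\mapsto1/t$ reduces the identity to a Gamma integral. At a point with
$\|\xi\|^2=2d/\gamma$, writing $s:=1/(\gamma t)$, we get
$$
\frac1{\lambda(G_\gamma,K_v)}\le\frac{v(\xi)}{g_\gamma(\xi)}
=\int_0^\infty\bigl(se^{1-s}\bigr)^{d/2}\rho(t)\,dt .
$$
Since $se^{1-s}<1$ for $s\ne1$, the integral tends to zero by dominated convergence.
\end{proof}

\end{document}
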